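# The Price of Fixed Correlations in Stress Testing: A Classification of Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

In correlation stress testing, an inconsistent target matrix is replaced by a correlation matrix in which a prescribed set of correlations, the *pattern*, keeps its current values. Qi and Sun gave fast methods for computing the nearest replacement. We ask how near any replacement can be. Assume that the current correlation matrix has smallest eigenvalue at least a fixed $\lambda\in(0,1)$, and that the target is entrywise within $\varepsilon$ of some correlation matrix. The *price* of a pattern is the largest entrywise error that fixing its correlations can then force, over portfolios of any size. We prove that the worst price in any family of patterns has one of three orders: $\varepsilon$, $1/\ln^2(e/\varepsilon)$, or $1$. It tends to zero with $\varepsilon$ exactly when every pattern is obtained from a single fixed block by adding assets one at a time, each with a uniformly bounded number of new fixed correlations. For a fixed block of order $m\ge2$, the price has order $\min\{1,m\varepsilon\}$ in local stress testing and $\min\{\sqrt m\,\varepsilon,\,1/\ln^2(e/\varepsilon)\}$ in band stress testing. The lower bounds hold for every replacement, whatever objective or algorithm produces it.

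Subject classifications: Finance: portfolio. Programming: semidefinite. Networks/graphs.

## 1 Introduction

A correlation stress test starts from the current correlation matrix $C$ of a portfolio and changes some entries to describe a scenario. The resulting target $\widehat C$ is often indefinite, and must be replaced before a value-at-risk (VaR) can be computed. In the formulation of Qi and Sun (2010), a replacement $X$ has to meet three requirements:

(H1) $X$ has unit diagonal;

(H2) $X$ is positive semidefinite;

(H3) $X_{ij}=C_{ij}$ for all $(i,j)$ in a given pattern $\mathcal B$.

They minimize the Frobenius distance to $\widehat C$ under these constraints and prove quadratic convergence of a dual Newton method for two patterns. In *band* stress testing, the correlations among the first $m$ assets are fixed. In *local* stress testing, every correlation involving one of those assets is fixed.

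A fast method is useful only if the matrix it returns still represents the scenario. Suppose that the target is almost consistent, in the sense that changes of at most $\varepsilon$ in its entries would achieve (H1) and (H2). How large must the changes be once (H3) is imposed? We measure changes entrywise because this has a direct meaning for covariance VaR. For volatility-scaled positions $x$,
$$|x^T(X-\widehat C)x|\le \|x\|_1^2\,\max_{i,j}|X_{ij}-\widehat C_{ij}|,$$
and some two-asset portfolio attains half of this bound.

The estimates known to us depend on the dimension or on the instance. If $C\succeq\lambda I$ has order $n$, shrinking $\widehat C$ toward $C$, in the manner of Kupiec (1998) and Higham, Strabić, and Šego (2016), gives an error of at most $2n\varepsilon/\lambda$. Higham and Strabić (2016) bound the Frobenius distance in the absence of (H3). In the regularity theory of the problem, the decisive property is chordality. It yields constraint nondegeneracy (Qi 2009), and it characterizes the patterns of singularity degree at most one (Drusvyatskiy, Pataki, and Wolkowicz 2015, Tanigawa 2017). Chordality does not decide our question: the local and band patterns are both chordal, yet they fall into different classes below.

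The closest earlier work is in metric geometry. Mahabadi, Makarychev, Makarychev, and Razenshteyn (2018) extend a Euclidean map of distortion $1+\varepsilon$ to one further point with distortion $1+O(\sqrt\varepsilon)$; see also Narayanan and Nelson (2019). For extension to the whole space, they prove a lower bound $1+\Omega(1/\log^2(1/\varepsilon))$ and match it on the real line by logarithmic spirals. The band problem is an additive relative of this question, and our upper bound for it borrows their idea of a slow rotation. Their lower-bound example moves each point by at most $2\varepsilon$, so it gives no logarithmic bound on additive errors. Their results also do not address general patterns.

This paper treats all patterns. Two parameters matter: the order $\omega$ of the largest fixed block, and a *defect* $a$ that measures how far the pattern is from a single block. With $C\succeq\lambda I$ and constants depending only on $\lambda$, we show the following.

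- Every pattern has price at least of order $\min\{1,\sqrt a\,\varepsilon\}$. Hence no family of unbounded defect admits a dimension-free guarantee that vanishes with $\varepsilon$.
- When $a$ is bounded, the price has order $\min\{\sqrt\omega\,\varepsilon,\,1/\ln^2(e/\varepsilon)\}$, with constants also depending on the bound for $a$.
- The worst price among patterns of defect at most $a$, for $a\ge1$, has order $\min\{1,a/\ln^2(e/\varepsilon)\}$.

Thus band patterns and their sparse enlargements are the only ones for which a nearly consistent scenario can always be kept nearly intact, independently of size. The upper bounds concern the entrywise best replacement; we do not claim them for the least-squares solution.

Section 2 defines the price and states the results. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 concludes. Three longer proofs are in the appendices.

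**Notation:** $\mathcal C^n$ is the set of $n\times n$ correlation matrices. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$. *Gram vectors* of $X\succeq0$ are vectors $u_i$ with $\langle u_i,u_j\rangle=X_{ij}$. The vectors $e_i$ are orthonormal. Throughout, $\lambda\in(0,1)$ and $\mu:=1-\lambda$. For $0<\varepsilon\le1$ we put
$$\Lambda:=\ln(e/\varepsilon),\qquad \psi(m,\varepsilon):=\min\{\sqrt m\,\varepsilon,\ \Lambda^{-2}\}.$$
Since $\varepsilon\Lambda^2\le4/e$, we have $\psi(m,\varepsilon)\ge\varepsilon/2$ for $m\ge1$. Unless stated otherwise, $f\asymp g$ means that $f/g$ lies between positive constants depending only on $\lambda$.

## 2 The Price of a Pattern

### 2.1 The Formulation

A pattern $\mathcal B$ is a finite nonempty set of pairs $(i,j)$ with $i<j$. We identify it with the graph having these edges. Let $n$ be at least the largest index in $\mathcal B$, and let $C\in\mathcal C^n$. A *target* for $C$ is a symmetric matrix $\widehat C$ with unit diagonal and entries in $[-1,1]$ that agrees with $C$ on $\mathcal B$. A *replacement* is a matrix satisfying (H1)–(H3). Define
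$$d_0(\widehat C):=\min_{Z\in\mathcal C^n}\|Z-\widehat C\|_{\max},\qquad d_{\mathcal B}(\widehat C):=\min_{X\text{ a replacement}}\|X-\widehat C\|_{\max}.$$
The price of $\mathcal B$ is
$$p_\lambda(\mathcal B,\varepsilon):=\sup\{d_{\mathcal B}(\widehat C)\ :\ C\succeq\lambda I,\ d_0(\widehat C)\le\varepsilon\}.\tag{1}$$
The supremum is over $n$, $C$ and $\widehat C$. In particular, the portfolio may contain any number of assets with no fixed correlation. Since $C$ is itself a replacement, every problem in (1) is strictly feasible and $p_\lambda\le2$.

**Lemma 2.1** *(i) If $\mathcal B'$ is the edge set of an induced subgraph of $\mathcal B$, then $p_\lambda(\mathcal B',\varepsilon)\le p_\lambda(\mathcal B,\varepsilon)$.*

*(ii) For all $\varepsilon,\varepsilon_0>0$, we have $p_\lambda(\mathcal B,\varepsilon)\ge\min\{1,\varepsilon/\varepsilon_0\}\,p_\lambda(\mathcal B,\varepsilon_0)$.*

**Proof.** (i) Take an instance for $\mathcal B'$ and relabel its unconstrained assets so that they do not occur in $\mathcal B$. Add the missing assets by taking direct sums of $C$ and $\widehat C$ with an identity matrix. This does not increase $d_0$, and every replacement restricts to a replacement for the original instance.

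(ii) The price is nondecreasing in $\varepsilon$, so assume $h:=\varepsilon/\varepsilon_0<1$. Let $Z$ and $X$ attain $d_0(\widehat C)\le\varepsilon_0$ and $d_{\mathcal B}(\widehat C)$. The target $\widehat C_h:=(1-h)X+h\widehat C$ is within $\varepsilon$ of $(1-h)X+hZ\in\mathcal C^n$. Moreover,
$$d_{\mathcal B}(\widehat C_h)\ge d_{\mathcal B}(\widehat C)-\|\widehat C-\widehat C_h\|_{\max}=h\,d_{\mathcal B}(\widehat C).\qquad\square$$

### 2.2 Two Parameters

Let $\omega(\mathcal B)$ be the largest size of a clique of $\mathcal B$. The *defect* $a(\mathcal B)$ is the largest minimum degree of an induced subgraph that is not complete. It is zero if there is no such subgraph.

Equivalently, $a(\mathcal B)$ is the least $a\ge0$ for which there is an ordering of the assets such that

$$\text{an initial segment is a clique, and each later asset has at most $a$ earlier neighbours.}\tag{2}$$

Indeed, we can delete vertices of degree at most $a(\mathcal B)$ until a clique remains, and then reverse the order of deletion. Conversely, under (2) the last vertex of a noncomplete induced subgraph lies outside the initial clique, so it has degree at most $a$ in that subgraph. A graph is *$D$-degenerate* if it has an ordering in which every vertex has at most $D$ earlier neighbours.

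**Example 2.2** (Local stress testing) *Let $\mathcal B=\{(i,j): i\le m,\ i<j\le m_1\}$ with $m_1\ge m+2$. Then $\omega=m+1$ and $a=m$. Because (1) allows further assets, this also covers the rectangular patterns of Qi and Sun.*

**Example 2.3** (Band stress testing) *Let $\mathcal B=\{(i,j):i<j\le m\}$. Then $\omega=m$ and $a=0$.*

### 2.3 The Main Results

**Theorem 2.4** *Let $\mathcal B$ be a pattern with parameters $\omega$ and $a$. For $0<\lambda<1$ and $0<\varepsilon\le1$,*
$$\max\Big\{2^{-32}\mu^2\min\{1,\sqrt a\,\varepsilon\},\ \frac{\psi(\omega,\varepsilon)}{104}\Big\}\ \le\ p_\lambda(\mathcal B,\varepsilon)\ \le\ \frac{270}{\sqrt\lambda}\Big(1+\frac{12a}{\lambda}\Big)\psi(\omega,\varepsilon).$$

We have not tried to optimize the constants. Taking suprema, and using $\psi\ge\varepsilon/2$ and $p_\lambda\le2$, gives the classification.

**Corollary 2.5** *Let $\mathcal F$ be any nonempty family of patterns and let $0<\lambda<1$. For $0<\varepsilon\le1$, with constants depending only on $\mathcal F$ and $\lambda$,*
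$$\sup_{\mathcal B\in\mathcal F}p_\lambda(\mathcal B,\varepsilon)\asymp\begin{cases}\varepsilon&\text{if $a$ and $\omega$ are bounded on }\mathcal F,\\ 1/\ln^2(e/\varepsilon)&\text{if $a$ is bounded and $\omega$ is unbounded},\\ 1&\text{if $a$ is unbounded}.\end{cases}$$

The next theorem settles the two standard patterns and gives the extreme orders of the price for a given defect.

**Theorem 2.6** *Let $0<\lambda<1$ and $0<\varepsilon\le1$.*

*(i) For $m\ge2$, the local pattern has $p_\lambda\asymp\min\{1,m\varepsilon\}$ and the band pattern has $p_\lambda\asymp\psi(m,\varepsilon)$.*

*(ii) For every integer $a\ge1$,*
$$\inf_{a(\mathcal B)=a}p_\lambda(\mathcal B,\varepsilon)\asymp\min\{1,\sqrt a\,\varepsilon\},\qquad \sup_{a(\mathcal B)\le a}p_\lambda(\mathcal B,\varepsilon)\asymp\min\Big\{1,\frac{a}{\ln^2(e/\varepsilon)}\Big\}.$$

## 3 Lower Bounds

Each construction specifies two correlation matrices $C\succeq\lambda I$ and $Z$. The target equals $C$ on $\mathcal B$ and $Z$ elsewhere. Consequently,
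$$d_0(\widehat C)\le\max_{(i,j)\in\mathcal B}|C_{ij}-Z_{ij}|.$$

### 3.1 Local Stress Testing

One stressed correlation already forces the largest order possible for this pattern.

**Proposition 3.1** *Let $m\ge2$, and let $\mathcal B$ be the complete graph on $m+2$ vertices with one edge removed. Then $p_\lambda(\mathcal B,2/m)\ge\mu^2$.*

**Proof.** Call the assets $1,\dots,m,x,y$, where $(x,y)$ is the free pair. Put $\bar e:=m^{-1/2}\sum_ie_i$, and let $C$ be $\lambda I$ plus $\mu$ times the Gram matrix of $e_1,\dots,e_m,\bar e,\bar e$.

Let $\varepsilon:=2/m$ and $\beta:=\mu/\sqrt2$. Choose orthonormal $w,w'$ orthogonal to all $e_i$, and let $Z$ be the Gram matrix of
$$z_i=\sqrt{1-\varepsilon}\,e_i+\sqrt\varepsilon\,w,\qquad z_x,z_y=\beta w\pm\sqrt{1-\beta^2}\,w'.$$
For distinct $i,j\le m$ we have $Z_{ij}=\varepsilon$ and $C_{ij}=0$. Both matrices have the entry $\mu/\sqrt m$ at $(i,x)$ and $(i,y)$. Thus $d_0(\widehat C)\le\varepsilon$, and $\widehat C_{xy}=\mu^2-1$.

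Let $u_i$ be Gram vectors of a replacement $X$. Then $\bar u:=m^{-1/2}\sum_{i\le m}u_i$ is a unit vector with $\langle u_x+u_y,\bar u\rangle=2\mu$. Hence $2+2X_{xy}\ge4\mu^2$, which gives $X_{xy}-\widehat C_{xy}\ge\mu^2$. □

### 3.2 Band Stress Testing

Here the stressed assets represent the intermediate stages of the fast Walsh–Hadamard transform. Let $d=2^\ell$ with $\ell\ge0$. Define $W_0:=I_d$ and, for $1\le j\le\ell$,
$$O_j:=I_{2^{j-1}}\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes I_{2^{\ell-j}},\qquad W_j:=W_{j-1}O_j.$$
These matrices are orthogonal, and all entries of $W_\ell$ are $\pm d^{-1/2}$. We call the $d(\ell+1)$ indexed columns of $W_0,\dots,W_\ell$ *nodes*. Each node $w$ of layer $j\ge1$ satisfies a *relation* $w=(w'\pm w'')/\sqrt2$ with two nodes of layer $j-1$.

Let $v_1,\dots,v_{2d}$ list the columns of $W_0$ and then those of $W_\ell$. Then $|\langle v_i,v_k\rangle|\le d^{-1/2}$ for $i\ne k$. The next lemma says that the relations resist making these vectors exactly orthogonal.

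**Lemma 3.2** *Assign a vector $x_w$ to each node, and let $y_1,\dots,y_{2d}$ be orthonormal. Suppose that $\|x_w-(x_{w'}\pm x_{w''})/\sqrt2\|\le\alpha$ for every relation, and that $\|x_{v_i}-y_i\|\le\beta$ for every $i$. Then $\ell^2\alpha^2+4\beta^2\ge1$.*

**Proof.** Let the columns of $R_j$ be the vectors assigned to layer $j$. Let $Y_0=(y_1,\dots,y_d)$ and $Y_1=(y_{d+1},\dots,y_{2d})$. We have $\|R_j-R_{j-1}O_j\|\le\alpha\sqrt d$. Telescoping and orthogonal invariance give $\|R_\ell-R_0W_\ell\|\le\ell\alpha\sqrt d$. Therefore
$$\sqrt{2d}=\|Y_1-Y_0W_\ell\|\le(\ell\alpha+2\beta)\sqrt d,$$
and the claim follows from $(\ell\alpha+2\beta)^2\le2(\ell^2\alpha^2+4\beta^2)$. □

**Proposition 3.3** *The band pattern of order $m\ge2$ satisfies $p_\lambda(\mathcal B,\varepsilon)\ge\psi(m,\varepsilon)/104$ for $0<\varepsilon\le1$. This holds even if the current matrix is required to be $C=I$.*

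**Proof.** First take a fixed block of $2db$ assets $(i,k)$, with $i\le2d$ and $k\le b$, and one further asset for each node. Let $C=I$. Let $Z$ be the Gram matrix of the nodes and of the vectors
$$z_{ik}:=e_{ik}-\frac1b\sum_{k'}e_{ik'}+\frac{v_i}{\sqrt b},$$
where the $e_{ik}$ are orthonormal and orthogonal to the nodes. For fixed $i$, the $z_{ik}$ are orthonormal. For $i\ne i'$, we have $\langle z_{ik},z_{i'k'}\rangle=\langle v_i,v_{i'}\rangle/b$. Hence $d_0(\widehat C)\le\varepsilon_0:=1/(b\sqrt d)$.

Consider a replacement with error $\eta$ and Gram vectors $u_{ik}$ and $x_w$. The vectors $y_i:=b^{-1/2}\sum_ku_{ik}$ are orthonormal, and $\langle x_{v_i},y_i\rangle\ge1-\eta\sqrt b$. So we may take $\beta^2=2\eta\sqrt b$ in Lemma 3.2.

Each relation holds exactly in $Z$. Expanding the squared norm therefore gives
$$\|x_w-(x_{w'}\pm x_{w''})/\sqrt2\|^2\le(2\sqrt2+1)\eta\le4\eta.$$
The lemma yields
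$$\eta\ge\frac1{4\ell^2+8\sqrt b}.\tag{3}$$

It remains to choose $d$ and $b$. We use Lemma 2.1, whose constructions preserve $C=I$. We may assume $m\le2/\varepsilon^2$, since reducing a larger $m$ to $\lfloor2/\varepsilon^2\rfloor$ does not change $\psi$. Let $d$ be the largest power of two not exceeding $\max\{1,\varepsilon^2m^2/4\}$. Then $d\le m/2\le\varepsilon^{-2}$, so $\ell\le3\Lambda$. Take $b=\lfloor m/(2d)\rfloor\ge m/(4d)$, so that $\varepsilon_0\le4\sqrt d/m$.

If $\varepsilon m\ge2$, then $\varepsilon_0\le2\varepsilon$ and $\sqrt b\le2/(\varepsilon\sqrt m)$. By (3),
$$p_\lambda(\mathcal B,\varepsilon)\ge\frac{1}{2\big(36\Lambda^2+16/(\varepsilon\sqrt m)\big)}\ge\frac{\psi(m,\varepsilon)}{104}.$$
If $\varepsilon m<2$, then $\ell=0$ and $p_\lambda(\mathcal B,\varepsilon)\ge(\varepsilon m/4)/(8\sqrt m)=\varepsilon\sqrt m/32$. □

A few more fixed correlations per asset make the relations more rigid.

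**Proposition 3.4** *For every integer $s\ge1$ and every $0<\varepsilon\le1$, there is a pattern with $a(\mathcal B)\le12s$ and*
$$p_\lambda(\mathcal B,\varepsilon)\ge\frac{\mu}{12+9\Lambda^2/s}.$$

**Proof.** See Appendix A. □

### 3.3 General Patterns

A proper colouring of the pattern defines a scenario: assets of the same colour become perfectly correlated. In this scenario, all fixed correlations between two given colours would have to coincide. The following result turns a count of these coincidences into a lower bound.

**Proposition 3.5** *Let $H$ be a $D$-degenerate graph with $N$ vertices, $M\ge1$ edges and a proper colouring with $q$ colours. Then*
$$p_\lambda(H,D^{-1/2})\ge2^{-26}\mu^2\,\frac{M-\binom q2}{DN}.$$

**Proof.** See Appendix B. □

The right-hand side is never positive for a clique. Together with Proposition 3.1, however, this bound covers every other graph of large minimum degree.

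**Proposition 3.6** *If $t\ge4$ is an integer and $a(\mathcal B)\ge5t$, then $p_\lambda(\mathcal B,t^{-1/2})\ge2^{-30}\mu^2$.*

**Proof.** Let $G$ be a noncomplete induced subgraph with minimum degree at least $5t$. Call an induced subgraph *good* if it satisfies the hypotheses of Proposition 3.5 with $D\ge t$ and $M-\binom q2\ge DN/16$. By Lemma 2.1, the existence of a good subgraph proves the proposition.

We first show that
$$\text{a graph of minimum degree at least $4t$ has a good subgraph or a clique of size greater than }2t.\tag{4}$$
Take a minimal nonempty induced subgraph $H$ of minimum degree at least $4t$. Each proper nonempty induced subgraph of $H$ has a vertex of degree less than $4t$. Applying this after deleting one vertex shows that $H$ has a vertex of degree at most $4t$. So $H$ is $4t$-degenerate, and its chromatic number $q$ is at most $4t+1$. Also $N>4t$ and $M\ge2tN$.

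Suppose that all cliques of $H$ have size at most $2t$. Choose a maximal collection of disjoint nonadjacent pairs. The remaining vertices form a clique. Giving one colour to each pair and one to each remaining vertex shows that $q\le(N+2t)/2\le3N/4$. Hence
$$M-\binom q2\ge2tN-\frac12\cdot\frac{3N}4\cdot4t=\frac{tN}2.$$
Thus $H$ is good with $D=4t$, which proves (4).

By (4), we may assume that $G$ has a maximal clique $Q$ with $|Q|>2t$. Since $G$ is not complete, some vertex lies outside $Q$.

*Case 1. Some $v\notin Q$ has at least $t$ neighbours in $Q$.* By maximality, $v$ has a non-neighbour $v'\in Q$. These two vertices and $t$ of the neighbours induce a complete graph with one edge removed. Since $2/t\le t^{-1/2}$, Proposition 3.1 and Lemma 2.1 finish the proof.

*Case 2. Every vertex outside $Q$ has fewer than $t$ neighbours in $Q$.* Then $G-Q$ has minimum degree at least $4t$. By (4), we may assume that it contains a clique $Q'$ of size $t$. Each vertex of $Q'$ has more than $t$ non-neighbours in $Q$, so we can match the vertices of $Q'$ with distinct non-neighbours in $Q$.

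The $2t$ matched vertices induce a $2t$-degenerate graph with at least $2\binom t2$ edges. The matching colours it properly with $t$ colours. Since $\binom t2\ge(2t)^2/16$, this graph is good. □

We add two remarks on the scope of these bounds.

(R1) They apply to every replacement. In particular, they apply to the least-squares solution of Qi and Sun, to weighted variants, and to solutions required to satisfy $X\succeq\tau I$. For example, (3) with $b=1$ gives a band test with $C=I$ and $n=d(\ell+3)$ assets. Its target is within $O(\sqrt{\log n/n})$ of a correlation matrix, but every replacement changes some entry by $\Omega(1/\log^2n)$.

(R2) Qi and Sun preprocess the leading block before fixing it. No preprocessing that sees only this block avoids the example in (R1). Consider that target and the one obtained by negating $v_{d+1},\dots,v_{2d}$ in the definition of the fixed assets. Both have leading block $I$. Whatever correlation matrix is substituted for this block, its Gram vectors satisfy
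$$\|Y_1-Y_0W_\ell\|^2+\|Y_1+Y_0W_\ell\|^2=4d.$$
One of the two norms is therefore at least $\sqrt{2d}$. The proof of Lemma 3.2 then gives (3) for the corresponding target.

## 4 Upper Bounds

In this section $C\succeq\lambda I$, $\widehat C$ is a target for $C$, and $Z\in\mathcal C^n$ satisfies $\|Z-\widehat C\|_{\max}\le\varepsilon$. We fix Gram vectors $z_1,\dots,z_n$ of $Z$ in a space of sufficiently large dimension.

### 4.1 Fixed Blocks

**Proposition 4.1** *If $\mathcal B$ is a disjoint union of cliques of size at most $m$, then $p_\lambda(\mathcal B,\varepsilon)\le\varepsilon+2\varepsilon\sqrt{m/\lambda}$.*

**Proof.** Let $C_1$ and $Z_1$ be the blocks of $C$ and $Z$ on one clique. Put $E:=C_1-Z_1$ and $P:=\frac14EC_1^{-1}E$. Then $P\succeq0$ and $P_{ii}\le m\varepsilon^2/(4\lambda)$.

Write $C_1=U^TU$ and set $\widetilde U:=U(I-\frac12C_1^{-1}E)$. Then $\widetilde U^T\widetilde U=Z_1+P$, and the $i$th column of $U-\widetilde U$ has norm $\sqrt{P_{ii}}$.

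Choose Gram vectors $r_i$ of $P$ orthogonal to all $z_j$. The vectors $z_i+r_i$ also have Gram matrix $Z_1+P$. After applying an orthogonal map to $U$, we may therefore assume that they are the columns of $\widetilde U$. The columns $u_i$ of $U$ now satisfy
$$\|u_i-z_i\|\le2\sqrt{P_{ii}}\le\varepsilon\sqrt{m/\lambda}.$$
Replace $z_i$ by $u_i$ in every clique. The resulting Gram matrix is a replacement, and it differs from $Z$ by at most $2\varepsilon\sqrt{m/\lambda}$ in each entry. □

For a single block there is also a bound independent of $m$ and $\lambda$. By Proposition 3.6, no such bound tending to zero exists for two blocks.

**Proposition 4.2** *Every band pattern satisfies $p_\lambda(\mathcal B,\varepsilon)\le270\,\Lambda^{-2}$ for $0<\varepsilon\le1$.*

**Proof.** See Appendix C. □

### 4.2 Additional Fixed Correlations

We restore the remaining correlations by combining shrinkage toward $C$ with an incomplete Cholesky factorization (Meijerink and van der Vorst 1977).

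**Proposition 4.3** *Suppose that (2) holds with an initial clique $K$, possibly empty. If $X'\in\mathcal C^n$ agrees with $C$ on $K$ and $\|X'-\widehat C\|_{\max}\le\eta$, then $d_{\mathcal B}(\widehat C)\le(1+12a/\lambda)\eta$.*

**Proof.** The claim is immediate if $a=0$ or $\eta=0$. Otherwise put $t:=6a\eta/\lambda$. Since $d_{\mathcal B}\le2$, we may assume $t<1$. For fixed pairs, define
$$\Delta_{xy}:=\frac{1-t}{t\lambda}\,(C_{xy}-X'_{xy}).$$
These numbers vanish on $K$ and have modulus at most $1/(6a)$.

We construct a lower triangular matrix $L$ with unit-norm rows such that $(LL^T)_{xy}=\Delta_{xy}$ on $\mathcal B$. The rows indexed by $K$ are those of the identity. For a later asset $x$, go through its earlier neighbours $y$ in order and set
$$L_{xy}:=\Big(\Delta_{xy}-\sum_{z<y}L_{xz}L_{yz}\Big)\Big/L_{yy}.$$
Set the other off-diagonal entries of the row to zero, and choose $L_{xx}>0$ so that the row has norm one.

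Inductively, off-diagonal entries have modulus at most $1/(2a)$ and diagonal entries are at least $\sqrt3/2$. Indeed,
$$|L_{xy}|\le\frac2{\sqrt3}\Big(\frac1{6a}+\frac1{4a}\Big)<\frac1{2a},$$
and the squares of the at most $a$ off-diagonal entries of a row sum to at most $1/4$. So the construction is well defined.

The matrix $C-\lambda I+\lambda LL^T$ belongs to $\mathcal C^n$. Hence so does
$$X:=(1-t)X'+t\,(C-\lambda I+\lambda LL^T).$$
By the choice of $\Delta$, the matrix $X$ agrees with $C$ on $\mathcal B$. Finally, $\|X-X'\|_{\max}\le2t=12a\eta/\lambda$. □

### 4.3 Proofs of the Main Results

**Proof of Theorem 2.4.** Choose an ordering as in (2). Its initial clique $K$ has size at most $\omega$. Propositions 4.1 and 4.2, applied to $K$ alone, give a correlation matrix that agrees with $C$ on $K$ and has error at most $270\lambda^{-1/2}\psi(\omega,\varepsilon)$. If $|K|\le1$, the matrix $Z$ already does this. Proposition 4.3 now gives the upper bound.

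Proposition 3.3 and Lemma 2.1(i) give $p_\lambda\ge\psi(\omega,\varepsilon)/104$. For $a<20$ this implies the other lower bound, because $\sqrt a\,\varepsilon\le5\varepsilon\le10\,\psi(\omega,\varepsilon)$. For $a\ge20$, take $t=\lfloor a/5\rfloor\ge a/7$. Proposition 3.6 and Lemma 2.1(ii) give
$$p_\lambda(\mathcal B,\varepsilon)\ge2^{-30}\mu^2\min\{1,\sqrt t\,\varepsilon\}\ge2^{-32}\mu^2\min\{1,\sqrt a\,\varepsilon\}.\qquad\square$$

**Proof of Theorem 2.6.** (i) The band case is Theorem 2.4 with $a=0$. For the local pattern, Proposition 3.1 and Lemma 2.1 give $p_\lambda\ge\mu^2\min\{1,m\varepsilon/2\}$. This pattern is $m$-degenerate. Proposition 4.3 with $K=\emptyset$ and $X'=Z$ therefore gives $p_\lambda\le\min\{2,(1+12m/\lambda)\varepsilon\}$.

(ii) Theorem 2.4 and $p_\lambda\le2$ bound the infimum from below and the supremum from above. Two disjoint cliques of size $a+1$ have defect $a$, and by Proposition 4.1 they attain the stated order of the infimum. The order of the supremum is attained by large band patterns if $a<12$, and by Proposition 3.4 with $s=\lfloor a/12\rfloor$ if $a\ge12$. □

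## 5 Conclusion

For a current correlation matrix with smallest eigenvalue bounded away from zero, the worst entrywise price in a family of patterns has one of three orders, determined by the defect and the clique number. Local stress testing, which Qi and Sun found the easier to compute, admits no dimension-free guarantee that vanishes with $\varepsilon$. Band stress testing admits one, but it is only inverse-square logarithmic.

For an individual pattern of large defect, the two bounds in Theorem 2.4 need not match. No formula in $a$ and $\omega$ alone can close this gap. The local pattern and two disjoint cliques of size $m+1$ both have $a=m$ and $\omega=m+1$, while their prices have orders $\min\{1,m\varepsilon\}$ and $\min\{1,\sqrt m\,\varepsilon\}$. A finer invariant for this regime remains to be found.

## Appendix A: Proof of Proposition 3.4

Use the nodes of Section 3.2, with $d=2^\ell$ the smallest power of two that is at least $\varepsilon^{-2}$. Then $\ell\le3\Lambda$. Take $2d$ assets with vectors $v_1,\dots,v_{2d}$. For each node $w$, take a group of $2s$ further assets with vectors
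$$\sqrt\mu\,w\pm\sqrt\lambda\,e_{wk},\qquad k=1,\dots,s,$$
where the $e_{wk}$ are orthonormal and orthogonal to the nodes. The two assets with the same $w$ and $k$ are *twins*. Let $Z$ be the Gram matrix of all these vectors.

The pattern consists of:

- all pairs among the first $2d$ assets;
- all pairs within a group, except twins;
- all pairs between two groups whose nodes occur in a common relation.

A node shares a relation with at most five others: two in the previous layer, two in the next, and one in its own. Every asset outside the first block thus has degree at most $12s$, and $a(\mathcal B)\le12s$.

Let $C=I_{2d}\oplus(\lambda I+\mu\Gamma)$, where $\Gamma$ is the Gram matrix obtained by assigning $w$ to every asset in the group of $w$. Then $C\succeq\lambda I$. The matrices $C$ and $Z$ agree on all fixed pairs outside the first block, and differ there by at most $d^{-1/2}\le\varepsilon$.

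Consider a replacement with error $\eta$. Let $y_1,\dots,y_{2d}$ be the Gram vectors of the first block, which are orthonormal. Let $x_w$ be the sum of the Gram vectors in the group of $w$, divided by $2s\sqrt\mu$. The same operation applied to the vectors of $Z$ returns $w$. Only twin correlations are free within a group, so
$$\big|\|x_w\|^2-1\big|\le\frac{2s\eta}{4s^2\mu}=\frac{\eta}{2s\mu}.$$
For distinct nodes in a common relation, $\langle x_w,x_{w'}\rangle=\langle w,w'\rangle$ exactly. Also $\langle x_{v_i},y_i\rangle\ge1-\eta/\sqrt\mu$. Consequently,
$$\Big\|x_w-\frac{x_{w'}\pm x_{w''}}{\sqrt2}\Big\|^2\le\frac{\eta}{s\mu},\qquad\|x_{v_i}-y_i\|^2\le\frac{\eta}{2s\mu}+\frac{2\eta}{\sqrt\mu}\le\frac{3\eta}{\mu}.$$
Lemma 3.2 gives $\eta\ge\mu/(12+\ell^2/s)$, and the result follows. □

## Appendix B: Proof of Proposition 3.5

We use three classical results.

- **Vaaler's theorem** (Vaaler 1979). The section of $[-1,1]^r$ by a $k$-dimensional linear subspace has $k$-dimensional volume at least $2^k$.
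- **Urysohn's inequality** (see Pisier 1989, Chapter 1). If a convex body $Q\subset\mathbb R^k$ has the volume of a Euclidean ball of radius $\rho$, and $g$ is a standard Gaussian vector, then $\mathbb E\max_{f\in Q}\langle g,f\rangle\ge\rho\,\mathbb E\|g\|$.
- **Grothendieck's inequality**, whose constant is less than $2$ (Krivine 1979). For a real matrix $S$, let $\|S\|_{\infty\to1}$ be the maximum of $\xi^TS\xi'$ over sign vectors $\xi,\xi'$. Then $|\sum_{x,y}S_{xy}\langle p_x,p'_y\rangle|\le2\|S\|_{\infty\to1}$ for all vectors $p_x,p'_y$ of norm at most one.

The following volume argument is of a kind familiar from discrepancy theory.

**Lemma B.1** *Let $F$ be a matrix with $k\ge1$ columns and $\|F\|^2\le k$. Let $Q:=\{f\in[-1,1]^k:\|Ff\|_\infty\le1\}$. Then $\mathbb E\max_{f\in Q}\langle g,f\rangle\ge k/4$.*

**Proof.** The map $f\mapsto(f,Ff)$ takes $Q$ onto a central section of a cube. It multiplies volume by $\det(I+F^TF)^{1/2}$, which is at most $2^{k/2}$ by the arithmetic–geometric mean inequality. Vaaler's theorem gives $\operatorname{vol}Q\ge2^{k/2}$.

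The unit ball has volume at most $(2\pi e/k)^{k/2}$, and $\mathbb E\|g\|\ge\mathbb E\|g\|_1/\sqrt k=\sqrt{2k/\pi}$. Urysohn's inequality now gives the lower bound $\sqrt2\,k/(\pi\sqrt e)>k/4$. □

**Proof of Proposition 3.5.** We may assume $M>\binom q2$. Sort the edges by the unordered pair of colours of their endpoints. Pair up the edges of each type, leaving at most one over. This produces
$$P\ge\tfrac12\Big(M-\binom q2\Big)$$
disjoint pairs $(\sigma_k,\sigma'_k)$ of edges of equal type. Call the edges $\sigma_k$ *active*, and attach to them independent standard Gaussian variables $g_k$.

*Step 1. A random current matrix.* Order the vertices so that each has at most $D$ earlier neighbours. Let $A_x$ be the set of earlier neighbours joined to $x$ by an active edge. Let $g^x\in\mathbb R^{A_x}$ collect the variables attached to these edges.

Define vectors $f_x\in[-1,1]^N$ in order. The vector $f_x$ is supported on $A_x$ and maximizes $\langle g^x,f\rangle$ subject to
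$$|\langle f,f_y\rangle|\le\sqrt D\quad\text{for every earlier neighbour $y$ of }x.\tag{5}$$
The maximizer is almost surely unique.

The earlier vectors $f_y$ are independent of $g^x$. After division by $\sqrt D$, the matrix of the constraints (5) has at most $D$ rows, $|A_x|$ columns, and entries of modulus at most $D^{-1/2}$. Applying Lemma B.1 conditionally to each nonempty $A_x$, and summing, we get
$$\mathbb E\sum_x\langle g^x,f_x\rangle\ge P/4.\tag{6}$$

Put $\tau:=1/16$ and $b_x:=e_x+\tau f_x/\sqrt D$, so that $\|b_x\|^2\le2$. Let $C$ have unit diagonal and off-diagonal entries $\frac\mu2\langle b_x,b_y\rangle$. It is the sum of a Gram matrix and a diagonal matrix with entries at least $1-\mu$, so $C\succeq\lambda I$. For an edge with $y<x$, (5) gives
$$C_{xy}=\frac{\mu\tau}{2\sqrt D}\big(f_x(y)+\tau\rho_{xy}\big),\qquad|\rho_{xy}|\le1.\tag{7}$$
In particular, $|C_{xy}|\le D^{-1/2}$ on edges.

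Define $T:=\sum_kg_k(C_{\sigma_k}-C_{\sigma'_k})$. Since $f_x(y)=0$ on inactive edges and $\mathbb E|g_k|\le1$, (6) and (7) imply
$$\mathbb ET\ge\frac{\mu\tau}{2\sqrt D}\Big(\frac14-2\tau\Big)P=\frac{\mu P}{256\sqrt D}.\tag{8}$$

*Step 2. The scenario.* Let $Z_{xy}$ be $1$ if $x$ and $y$ have the same colour, and $0$ otherwise. This correlation matrix vanishes on edges. The associated target therefore has $d_0(\widehat C)\le D^{-1/2}$.

Put $\eta:=p_\lambda(H,D^{-1/2})$. For every outcome of the $g_k$, there is a replacement with error at most $\eta$. Let $u_x$ be its Gram vectors. Choose a representative of each colour, and let $w_x$ be the vector of the representative with the colour of $x$. Then $r_x:=u_x-w_x$ has norm at most $\sqrt{2\eta}$. On every edge,
$$C_{xy}=\langle w_x,w_y\rangle+\langle w_x,r_y\rangle+\langle r_x,u_y\rangle.$$
The first term depends only on the type of the edge, so it cancels in $T$.

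Let $S$ be the lower triangular matrix with entry $g_k$ at $\sigma_k$, entry $-g_k$ at $\sigma'_k$, and zeros elsewhere. Applying Grothendieck's inequality to each of the other two terms gives
$$T\le4\sqrt{2\eta}\,\|S\|_{\infty\to1}.\tag{9}$$

*Step 3. Comparison.* The norm in (9) is the maximum of $4^N$ centred Gaussian variables, each of variance at most $4P$. Its expectation is therefore at most $\sqrt{8PN\ln4}\le4\sqrt{PN}$. Taking expectations in (9) and using (8), we obtain
$$\frac{\mu P}{256\sqrt D}\le16\sqrt{2\eta PN}.$$
Thus $\eta\ge2^{-25}\mu^2P/(DN)$, and the bound on $P$ completes the proof. □

## Appendix C: Proof of Proposition 4.2

Let the first $m$ assets form the fixed block. The leading blocks satisfy $\|C_1-Z_1\|_{\max}\le\varepsilon$. We decompose each $z_i$ by scales, as in real interpolation, and rotate successive pieces slowly into a second copy of the space.

*Step 1. The decomposition.* Let $Q:=\operatorname{conv}\{\pm z_1,\dots,\pm z_m\}$, with support function $h(y)=\max_{i\le m}|\langle y,z_i\rangle|$. Fix an integer $N\ge1$. For a unit vector $w$ and $0\le j<N$, let $w_j$ be the metric projection of $w$ onto $2^jQ$. Put $w_{-1}:=0$, $w_N:=w$ and $\delta_j(w):=w_j-w_{j-1}$.

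For $0\le j<N$, the optimality condition for the projection says that
$$\alpha_j(w):=2^jh(w-w_j)=\langle w-w_j,w_j\rangle.$$
Since $w_{j-1}\in2^{j-1}Q$, it follows that $\langle w-w_j,\delta_j(w)\rangle\ge\alpha_j(w)/2$. Hence
$$\|w-w_{j-1}\|^2\ge\|w-w_j\|^2+\alpha_j(w).$$
Summing gives the first inequality below. The second follows from the definition of $h$, for any unit vector $w'$:
$$\sum_{j=0}^{N-1}\alpha_j(w)\le1,\qquad|\langle w-w_t,w'_s\rangle|\le2^{s-t}\alpha_t(w)\quad(0\le s\le t<N).\tag{10}$$

*Step 2. The rotation.* Let $\theta_j:=j\pi/(2N)$ and $\gamma_j:=(\cos\theta_j,\sin\theta_j)$. Define
$$\Phi(w):=\Big(\sum_{j=0}^N\cos\theta_j\,\delta_j(w),\ \sum_{j=0}^N\sin\theta_j\,\delta_j(w)\Big).$$
Then
$$\langle w,w'\rangle-\langle\Phi(w),\Phi(w')\rangle=\frac12\sum_{j,k}\|\gamma_j-\gamma_k\|^2\langle\delta_j(w),\delta_k(w')\rangle.$$
Put $\zeta_s:=\gamma_{s+1}-\gamma_s$, so that $\|\zeta_s\|\le\pi/(2N)$. For $j>k$, write $\gamma_j-\gamma_k=\sum_{k\le s<j}\zeta_s$ and exchange the order of summation. The terms with $j>k$ add up to
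$$\frac12\sum_{s,t=0}^{N-1}\langle\zeta_s,\zeta_t\rangle\,\big\langle w-w_{\max(s,t)},\,w'_{\min(s,t)}\big\rangle.$$
By (10), the modulus of this sum is at most
$$\frac{\pi^2}{8N^2}\sum_t\alpha_t(w)\Big(1+2\sum_{s<t}2^{s-t}\Big)\le\frac{3\pi^2}{8N^2}.$$
The terms with $j<k$ are bounded in the same way. Therefore
$$|\langle\Phi(w),\Phi(w')\rangle-\langle w,w'\rangle|\le8/N^2.\tag{11}$$

*Step 3. Substituting the fixed block.* Summation by parts shows that the first component of $\Phi(w)$ equals
$$\sum_{j=0}^{N-1}(\cos\theta_j-\cos\theta_{j+1})\,w_j.$$
This is a convex combination of points of $2^{N-1}Q$. We can thus write
$$\Phi(z_i)=\Big(\sum_{k\le m}c_i(k)z_k,\ b_i\Big),\qquad\|c_i\|_1\le2^{N-1}.$$
For $i\le m$ we have $\Phi(z_i)=(z_i,0)$, and we take $c_i$ to be the $i$th coordinate vector.

Define $Y_{ij}:=c_i^TC_1c_j+\langle b_i,b_j\rangle$. Then $Y\succeq0$ and its leading block is $C_1$. With $Z_1$ in place of $C_1$, the same formula gives $\langle\Phi(z_i),\Phi(z_j)\rangle$. So (11) yields
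$$\|Y-Z\|_{\max}\le\beta:=8/N^2+4^{N-1}\varepsilon.$$

Multiply the rows and columns of $Y$ with index greater than $m$ by $(1+\beta)^{-1/2}$. Their diagonal entries are now at most one; raise them to one. Since $|Y_{ij}|\le1+\beta$, each off-diagonal entry changes by at most $\beta$. The result is a replacement with error at most $\varepsilon+2\beta$.

Finally, take $N:=1+\lfloor\frac14\log_2(1/\varepsilon)\rfloor$. Then $4^{N-1}\varepsilon\le\sqrt\varepsilon$ and $N\ge\Lambda/4$. Since $\sqrt\varepsilon\,\Lambda^2\le16e^{-3/2}<4$, the error is at most
$$3\sqrt\varepsilon+256\Lambda^{-2}\le270\,\Lambda^{-2}.\qquad\square$$
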